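# How Many Folds Does a Curve Need? Sharp Rates for Folding Networks in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that folds the plane $n$ times and then makes one straight cut can classify a disc with error $O(4^{-n})$. We determine what the same architecture achieves on every other convex region with a $C^3$, positively curved boundary. If the region has a mirror symmetry, the best error is $\Theta(n^{-3})$. If it has none, the error does not tend to zero.

When arbitrary affine maps are allowed between the folds, as in a width-two MaxMin network, ellipses take the place of discs. No other $C^5$ region of this kind admits error $o(n^{-5})$. Every mirror-symmetric one with positive affine curvature admits error $O(n^{-5})$.

## 1 Introduction

Amrami and Goldberg (2021) classify the regular polygon $P_m$, which has $2^{m+1}$ edges, with a network that repeatedly rotates the plane and folds it in half. As $m$ grows, $P_m$ converges to a disc exponentially fast. We ask *which other smooth shapes can be cut out in this way, and how many folds they take*.

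A *$C^p$ oval* is a convex body $K\subset\mathbb R^2$ whose boundary is $C^p$ and has positive curvature. Let $\mathrm{fold}(K,\varepsilon)$ be the least number of folds after which one straight cut classifies correctly all points outside an $\varepsilon$-band around $\partial K$. Define $\mathrm{fold}^*(K,\varepsilon)$ in the same way, but with arbitrary affine maps allowed between the folds. Section 3 gives the formal definitions. All asymptotic statements are for fixed $K$ and $\varepsilon\to0$.

**Theorem 1 (Straight folds).** *Let $K$ be a $C^3$ oval.*

- **a** *[Discs] If $K$ is a disc, then $\mathrm{fold}(K,\varepsilon)=\frac12\log_2\frac1\varepsilon+O(1)$.*
- **b** *[Other symmetric ovals] If $K$ has a mirror symmetry and is not a disc, then $\mathrm{fold}(K,\varepsilon)=\Theta(\varepsilon^{-1/3})$.*
- **c** *[No symmetry] Otherwise $\mathrm{fold}(K,\varepsilon)=\infty$ for all small $\varepsilon$.*

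**Theorem 2 (Arbitrary weights).** *Let $K$ be a $C^5$ oval.*

- **a** *[Ellipses] If $K$ is an ellipse, then $\mathrm{fold}^*(K,\varepsilon)=\frac12\log_2\frac1\varepsilon+O(1)$.*
- **b** *[Other symmetric ovals] If $K$ is invariant under an affine reflection and is not an ellipse, then $\mathrm{fold}^*(K,\varepsilon)$ is $\Omega(\varepsilon^{-1/5})$ and $O(\varepsilon^{-1/3})$. If also the affine curvature of $\partial K$ is positive, it is $\Theta(\varepsilon^{-1/5})$.*
- **c** *[No symmetry] Otherwise $\mathrm{fold}^*(K,\varepsilon)=\infty$ for all small $\varepsilon$.*

The exponential benefit of folding is therefore fragile. For any small fixed $t>0$, the region $x^2+y^2+tx^4\le1$ needs $\Theta(\varepsilon^{-1/3})$ straight folds, and $\Theta(\varepsilon^{-1/5})$ folds with arbitrary weights.

A polynomial benefit does remain. An approximating polygon needs on the order of $\varepsilon^{-1/2}$ edges, so the average fold accounts for polynomially many edges. This holds even if the first fold uses up the only symmetry of $K$.

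## 2 Related Work

Montúfar et al. (2014) explained the benefit of depth through foldings of the input space. Repeated halving of a regular polygon appears in the polyhedral approximation of the disc by Ben-Tal and Nemirovski (2001). Parts (a) of our theorems follow directly from the construction and the region count of Amrami and Goldberg (2021), and are included for comparison.

In computational origami, Demaine et al. (1998) showed that general flat foldings and one cut produce arbitrary polygons. Our straight folds are the all-layers simple folds of Arkin et al. (2004). The closest earlier work is by Demaine et al. (2011), who show that a convex polygon can be made exactly by simple folds and one cut if and only if it has a mirror symmetry. Parts (c) are approximate versions of their necessary condition. Our construction also follows their plan of folding along the axis and then shortening the remaining chain from its ends. The new content is in parts (b). We know of no earlier bounds of this kind for curves.

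The exponents are familiar from spline approximation. With $n$ pieces, polygons achieve error of order $n^{-2}$ (McClure and Vitale, 1975), circular arcs $n^{-3}$ (Meek and Walton, 1995), and conic arcs $n^{-5}$ (Ghosh et al., 2007). These results imply neither of our bounds. A network with $n$ folds can have exponentially many pieces, and folding a spline one arc at a time costs a logarithmic number of folds per arc.

The MaxMin activation with orthogonal weights was proposed for Lipschitz networks by Anil et al. (2019). Width two is special in the plane: ReLU networks of this width have no bounded decision regions (Johnson, 2019), while networks of a larger constant width approximate polynomials exponentially fast (Yarotsky, 2017). Folding networks lie between these cases. Their rate saturates, however smooth the boundary is.

## 3 Background

### 3.1 Folds and folding networks

A *reflection* is an affine involution $r$ of the plane whose fixed points form a line, its *mirror*. It is *straight* if it is an isometry. A *fold* is the identity on one side of the mirror and equals $r$ on the other. A set is *cut with $n$ folds* if it has the form
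$$D=(\rho_n\circ\dots\circ\rho_1)^{-1}(H),$$
where the $\rho_i$ are folds and $H$ is a closed half-plane.

Let $K^{+\varepsilon}$ be the closed $\varepsilon$-neighborhood of $K$. Let $K^{-\varepsilon}$ be the set of centers of $\varepsilon$-discs contained in $K$. Then $\mathrm{fold}^*(K,\varepsilon)$ is the least $n$ for which some such $D$ satisfies $K^{-\varepsilon}\subset D\subset K^{+\varepsilon}$. For $\mathrm{fold}(K,\varepsilon)$, all folds must be straight.

Consider a network with $n$ layers, each an affine map of $\mathbb R^2$ followed by $(x,y)\mapsto(x,|y|)$ or by the MaxMin activation $(x,y)\mapsto(\max\{x,y\},\min\{x,y\})$. Conjugating the folds moves all the affine maps to the output. So these networks, with a final linear threshold, give exactly the sets above, and orthogonal weights give straight folds.

Singular weight matrices add nothing. After the first one, the network sees only a scalar. The connected sets $K^{-\varepsilon}$ and $\mathbb R^2\setminus K^{+\varepsilon}$ must then map to disjoint intervals, which a threshold already separates.

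We treat both theorems together:

- In the *straight case*, all reflections are straight, $q=1$ and $p=3$.
- In the *affine case*, reflections are arbitrary, $q=2$ and $p=5$.

In both cases $p=2q+1$. The positive constants $c,C$ depend only on $K$ and may change from line to line.

### 3.2 Frames and curvature

Parametrize $\partial K$ counterclockwise by $\gamma(s)$, and put $T=\gamma'$.

In the straight case, $s$ is arc length, $N$ is the inner unit normal, and $k$ is the curvature. Thus $T'=kN$ and $N'=-kT$.

In the affine case, $s$ is affine arc length, meaning $\det(\gamma',\gamma'')=1$. We put $N=T'$. Then $N'=-kT$, and $k$ is called the affine curvature.

The *frame* at $s$ is the area-preserving map $(x,y)\mapsto\gamma+xT+yN$. Its $3\times3$ matrix $F=\begin{pmatrix}1&0&0\\ \gamma&T&N\end{pmatrix}$ satisfies
$$F'=F(X+kY). \tag{1}$$
In terms of matrix units with indices $0,1,2$,
$$X=E_{10},\quad Y=E_{21}-E_{12}\quad\text{(straight)},\qquad\qquad X=E_{10}+E_{21},\quad Y=-E_{12}\quad\text{(affine)}.$$

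We use two classical facts (see Guggenheimer, 1963). First, $k$ is constant only for discs in the straight case, and only for ellipses in the affine case. Second, in frame coordinates $\partial K$ is locally a graph $y=g(x)$ with, respectively,
$$g(x)=\tfrac k2x^2+\tfrac{k'}6x^3+o(x^3),\qquad g(x)=\tfrac12x^2+\tfrac k8x^4+\tfrac{k'}{40}x^5+o(x^5). \tag{2}$$
The remainders are uniform along the curve.

### 3.3 Symmetric curvature gives a reflection

Equation (1) also makes sense when the curvature is a measure with a bounded density and finitely many atoms. An atom of mass $a$ multiplies $F$ on the right by $e^{aY}$. At the atom itself we define $F(v)=F(v-)e^{aY/2}$.

Let $R=\mathrm{diag}(1,-1,1)$, so that $RXR=-X$ and $RYR=-Y$. Suppose the curvature is symmetric about $v$ on the open interval $(v-\delta,v+\delta)$. Then $F(v)^{-1}F(v-t)$ and $RF(v)^{-1}F(v+t)R$ solve the same initial value problem in $t$. Hence the reflection
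$$r_v=F(v)RF(v)^{-1}$$
exchanges $\gamma(v-t)$ and $\gamma(v+t)$ for $0\le t\le\delta$. Its mirror passes through $\gamma(v)$ in direction $N(v)$. Atoms at $v$ and at $v\pm\delta$ are unconstrained, and our construction relies on this freedom.

## 4 Main Proof

### 4.1 The two extreme cases

**Parts (a).** The polygon $P_m$ is cut with $m+O(1)$ straight folds, and it approximates the unit disc within $O(4^{-m})$.

Conversely, choose $c\varepsilon^{-1/2}$ equally spaced points on the circle of radius $1+2\varepsilon$, so that the segment between any two meets $K^{-\varepsilon}$. A composition of $n$ folds is affine on each of at most $2^n$ convex cells. If two chosen points shared a cell, the whole segment between them would be classified as outside. Thus $2^n\ge c\varepsilon^{-1/2}$. Ellipses follow by an affine change of coordinates.

The other lower bounds remove folds one at a time.

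**Lemma 1.** *Let $D$ be cut with $n\ge1$ folds. Then $rD=D$ for a reflection $r$ with the following property. For either closed side $H$ of its mirror, some set $D'$ cut with $n-1$ folds satisfies $D'\cap H=D\cap H$.*

*Proof:* Write $D=\rho_1^{-1}(D_1)$, and let $r$ be the reflection of $\rho_1$. Take $D'=D_1$ for the side fixed by $\rho_1$, and $D'=rD_1$ for the other side. ∎

**Parts (c).** We claim that every bounded path component $\Omega$ of a set cut with $n$ folds is invariant under some reflection. For $n=0$ there are no bounded components. For $n\ge1$, apply Lemma 1. If the mirror meets $\Omega$, then $r\Omega=\Omega$. Otherwise $\Omega$ lies strictly on one side and is also a path component of the corresponding $D'$, so induction applies.

Apply the claim to the component containing $K^{-\varepsilon}$. It gives a reflection $r_\varepsilon$ with $r_\varepsilon K^{-\varepsilon}\subset K^{+\varepsilon}$. These reflections map a fixed disc into a bounded set. If they exist for arbitrarily small $\varepsilon$, a subsequence therefore converges to a reflection preserving $K$.

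### 4.2 Every other oval needs $\Omega(\varepsilon^{-1/p})$ folds.

Suppose $k$ is not constant. Choose a short closed arc on which $k'\neq0$. Rotate the plane so that this arc is a graph $y=f(x)$ over an interval $I_0$, with $f''\ge c$ and $K$ above it.

The next lemma says that no piece of this arc is close to symmetric. It is proved in Section 5, as are all later lemmas.

**Lemma 2.** *There is $c_*>0$ such that the following holds for all small $\ell$. Let $z$ lie on the arc, and let $r$ be a reflection fixing $z$. Let $Q$ be the convex hull of the part of $\partial K$ within distance $\ell$ of $z$. Then $rQ$ contains a point within distance $\ell$ of $z$ whose distance from $K$ exceeds $c_*\ell^p$.*

Put $\delta=C\varepsilon$ with $C$ large, and define $\ell$ by $c_*\ell^p=2\delta$. Since $p>2$, we have $\delta=o(\ell^2)$.

Call $y=f(x)+\delta$ the *upper curve* and $y=f(x)-\delta$ the *lower curve*. For an interval $I\subset I_0$, the *band over $I$* is the closed region between them. Let $Q(I)$ be the convex hull of the upper curve over $I$. We say that $I$ is *sealed* for $D$ if

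1. $Q(I)\subset D$, and
2. no path in $D$ joins the upper curve to the lower curve within the band over $I$.

If $K^{-\varepsilon}\subset D\subset K^{+\varepsilon}$, then $I_0$ is sealed, because $Q(I_0)\subset K^{-\varepsilon}$ and the lower curve misses $K^{+\varepsilon}$.

**Lemma 3.** *Suppose $|I|\ge5\ell$, and $I$ is sealed for a set cut with $n\ge1$ folds. Then $I$, shortened by $2\ell$ at each end, is sealed for a set cut with $n-1$ folds.*

A half-plane $D$ has no sealed interval $I$ of length at least $\ell$. Indeed, the vertical segments at both ends of the band would each contain a point outside $D$. Their midpoint would also be outside $D$. But it lies in $Q(I)$, since $f''\ge c$ and $\delta=o(\ell^2)$.

Applying Lemma 3 repeatedly now gives
$$n\ge \frac{|I_0|}{4\ell}-2=\Omega(\varepsilon^{-1/p}).$$
This proves the lower bounds in both parts (b).

### 4.3 A solution with $O(\varepsilon^{-1/p})$ folds exists.

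An area-preserving linear change of coordinates turns any reflection into a straight one, and changes errors by at most a constant factor. So we may assume that $K$ has an ordinary axis of symmetry. In particular, the bound $O(\varepsilon^{-1/3})$ in Theorem 2 follows from Theorem 1.

Assume from now on that $k>0$, which is automatic in the straight case. Let $\gamma([0,S])$ be the half of $\partial K$ on one side of the axis. At both of its ends, $T$ is perpendicular to the axis and $N$ is parallel to it. For large $L=2^J$ we will reach error $O(L^{-p})$ with $O(L)$ folds.

**A nearby curve with many local symmetries.** We first replace $\gamma$ by a curve that can be folded exactly.

**Lemma 4.** *For large $L=2^J$ there are a number $\ell=(1+o(1))S/L$, a measure $\mu$ on $[0,L]$, and a solution $\tilde F=(\tilde\gamma,\tilde T,\tilde N)$ of $d\tilde F=\ell\tilde F(X\,du+Y\,d\mu)$ with the following properties.*

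1. *$\tilde F(0)=F(0)$, $\tilde F(L)=F(S)$, and $\tilde F(u)-F(Su/L)\to0$ uniformly. The curve $\tilde\gamma$ lies within $O(L^{-p})$ of $\partial K$.*
2. *$\mu\ge c\,du$.*
3. *Let $\delta\le1/8$ be a power of two and let $v\in\delta\mathbb Z\cap(0,L)$. Suppose $\delta\le4^{-j}$ for every $j\ge0$ with $v\in2^j\mathbb Z$. Then $\mu$ is symmetric about $v$ on $(v-\delta,v+\delta)$.*

By properties 1 and 2, the directions of $\tilde T$ and $\tilde N$ both turn counterclockwise, at rate at least $c/L$, through a total angle of $\pi$. In particular $\tilde\gamma$ is a strictly convex arc.

Call the multiples of $L^{-p-1}$ *grid points*. For grid points $u<b$, let $\Gamma[u,b]$ be the polygonal chain through the values of $\tilde\gamma$ at the grid points of $[u,b]$. When $\delta\ge L^{-p-1}$ and property 3 applies, the reflection $r_v$ of Section 3.3, formed from $\tilde F$, maps $\Gamma[v-\delta,v]$ onto $\Gamma[v,v+\delta]$.

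**Shortening a chain.** A fold acts on the whole plane, so we must also keep inside and outside points from landing on each other.

For a convex chain $\Gamma$, let $H(\Gamma)$ be the closed half-plane that contains $\Gamma$ and is bounded by the line of its chord. Let $\mathrm{cost}(\Gamma)$ be the least number of folds needed to cut a set $D$ with $D\cap H(\Gamma)=\operatorname{conv}\Gamma$.

**Lemma 5.** *Let $\Gamma$ be a strictly convex polygonal chain from $U$ to $B$. Let $V$ be an interior vertex, and let $\Gamma'$ be the part from $V$ to $B$. Suppose that*

- *a straight reflection fixing $V$ maps the part from $U$ to $V$ onto an initial part of $\Gamma'$;*
- *its mirror meets the segment $UB$;*
- *$\operatorname{conv}\Gamma'$ contains a triangle with base $VB$ and both base angles at least $\theta\in(0,1]$.*

*Then $\mathrm{cost}(\Gamma)\le\mathrm{cost}(\Gamma')+O(\log(2/\theta))$.*

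We apply this lemma in the coordinates of the frame $\tilde F(v)$, where $r_v$ is straight. Its second hypothesis can fail at one end of the chain. For short enough steps, it cannot fail at both.

**Lemma 6.** *There is $c_0>0$ such that the following hold for large $L$ and grid points in $(0,L)$.*

1. *If $u<v<b$ and $b-u\le4$, then the mirror of $r_v$ meets the chord of $\Gamma[u,b]$.*
2. *Let $u<v<v'<b$, with $v-u\le\min\{\frac18,c_0v\}$ and $b-v'\le\min\{\frac18,c_0(L-v')\}$. Then the mirror of $r_v$ or that of $r_{v'}$ meets the chord of $\Gamma[u,b]$.*
3. *If $\Gamma[u,b]$ has at least two edges, its hull contains a triangle on its chord with base angles at least $c(b-u)/L$. This holds in the coordinates of any frame $\tilde F(v)$.*

**The schedule.** Start with $\Gamma_0=\Gamma[L^{-p},L-L^{-p}]$. The left end will move along the following partition of $[L^{-p},L-1]$.

- Divide $[L^{-p},1]$ at the powers of two, and $[1,L-1]$ at the integers.
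- Divide each piece into a fixed number of equal parts. This number is a power of two and is at least $\max\{8,1/c_0\}$.
- For each integer $v$ that is an odd multiple of $2^j$, bisect the part ending at $v$, and repeat this until it has been done $2j$ times.

Each resulting part $[v-\delta,v]$ satisfies $\delta\le c_0v$ and the hypothesis of Lemma 4(3). For large $L$ its endpoints are grid points. A window of length $x$ contains at most $x2^{-j}+1$ multiples of $2^j$, so it contains $O(x+J)$ parts. The right end uses the image of this partition under $u\mapsto L-u$.

While the current chain $\Gamma[u,b]$ has $b-u>4$, Lemma 6(2) lets us advance one of its ends by one part, using Lemma 5. Once $b-u\le4$, Lemma 6(1) lets us advance either end. We then move the ends to an interval $[i,i+\frac18]$ with $i$ an integer.

Next we fold repeatedly at the midpoint. Lemma 4(3) allows this because these midpoints are not integers. After $O(J)$ such steps two edges remain. They cost one more fold, since we can place one on the other and cut along it.

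By Lemmas 5 and 6(3), a step that leaves parameter length $x$ costs $O(\log(2L/x))$ folds. The number of steps that leave length at most $2^{-i}L$ is $O(2^{-i}L+J)$. Therefore
$$\mathrm{cost}(\Gamma_0)\le C\sum_{i=0}^{(p+2)J}\left(2^{-i}L+J\right)=O(L).$$

One additional fold, made first and along the chord of $\Gamma_0$, cuts out the union $D$ of $\operatorname{conv}\Gamma_0$ and its mirror image. The chord's endpoints are within $O(L^{-p})$ of $\gamma(0)$ and $\gamma(S)$. So $\partial D$ lies within $O(L^{-p})$ of $\partial K$.

Take $\varepsilon=CL^{-p}$. The connected sets $K^{-\varepsilon}$ and $\mathbb R^2\setminus K^{+\varepsilon}$ both miss $\partial D$. The set $D$ is bounded and meets the first of them. Hence $K^{-\varepsilon}\subset D\subset K^{+\varepsilon}$, which completes the proofs of Theorems 1 and 2.

## 5 Proofs of Lemmas

### 5.1 Lemma 2

Suppose the lemma fails. Then there is a sequence of triples $(z,r,\ell)$ with $\ell\to0$, for which every point of $rQ$ within $\ell$ of $z$ is within $o(\ell^p)$ of $K$. We pass to subsequences freely.

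Use frame coordinates at $z$. Divide the first coordinate by $\lambda=c\ell$ and the second by $\lambda^2$, where $c$ is small enough to absorb the bounded distortion of the frames. The boundary becomes the graph of $G(x)=\lambda^{-2}g(\lambda x)$. By (2), on $[-1,1]$ we have
$$G\to\alpha x^2\ \text{ in } C^2,\qquad G(x)-G(-x)=\beta x^p+o(|\beta|),$$
with $\alpha>0$ and $|\beta|=\Theta(\ell^{p-2})$. The set $Q$ contains the convex hull of this graph. Our assumption gives
$$y\ge G(x)-o(|\beta|)\qquad\text{for all }(x,y)\in rQ\cap[-\tfrac12,\tfrac12]^2. \tag{3}$$
In these coordinates $r$ is a linear map with trace $0$ and determinant $-1$.

*The matrices $r$ are bounded.* Otherwise $r/\|r\|$ tends to a matrix $A\ne0$, and $A^2=0$ because $r^2$ is the identity. Fix a small $t>0$.

- If $Ae_1\neq0$, this vector is not horizontal, since $A$ is nilpotent. The graph points with $x=\pm t/\|r\|$ have images tending to $\pm tAe_1$. One of these limits has negative height.
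- If $Ae_1=0$, then $Ae_2$ is horizontal and nonzero. The point $(0,t/\|r\|)\in Q$ has image tending to $tAe_2$, which is strictly below the parabola.

Both cases contradict (3).

*Their limit is $(x,y)\mapsto(-x,y)$.* Write $r=\begin{pmatrix}-s&b\\ d&s\end{pmatrix}$, where $s^2+bd=1$. For the limiting entries, (3) gives
$$dx+s\alpha x^2\ge\alpha(-sx+b\alpha x^2)^2$$
for all small $x$. The linear terms force $d=0$, so $s=\pm1$. The quadratic terms then force $s=1$, and the cubic terms force $b=0$.

*The remaining error is odd.* Along the sequence we now have $b,d\to0$ and $s=1+O(|bd|)$. Put $\omega=|b|+|d|+|\beta|$. On a fixed small interval around $0$, the height of $r(x,G(x))$ above the graph is
$$dx+sG(x)-G\bigl(-sx+bG(x)\bigr)=dx+2\alpha^2b\,x^3+\beta x^p+o(\omega).$$
Divide by $\omega$ and pass to the limit. By (3), we obtain an odd polynomial that is nonnegative near $0$, so it is the zero polynomial.

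For $p=5$ this is impossible, because the three monomials are distinct. For $p=3$ the matrix of $r$ was symmetric before rescaling, so $b=\lambda^2d=o(\omega)$. The two remaining monomials are distinct, and we again have a contradiction. ∎

### 5.2 Lemma 3

Let $I$ be sealed for $D$, and let $r$ be given by Lemma 1. Let $I'$ and $I''$ be $I$ shortened at each end by $\ell$ and by $2\ell$, respectively.

*The mirror misses the upper curve over $I'$.* Suppose it meets this curve at $z$. Apply Lemma 2 to $K$ translated upward by $\delta$. It gives a point $z'\in rQ(I)$ that lies over $I$ and below the lower curve. The segment $zz'$ lies in $rQ(I)\subset D$ and crosses the band. This contradicts the fact that $I$ is sealed.

So $Q(I')$ lies in the interior of one side $H$ of the mirror. Let $D'$ be the set that Lemma 1 provides for this side. Then $Q(I'')\subset D'$.

*No path in $D'$ crosses the band over $I''$.* Suppose one does, starting on the upper curve. It cannot stay in $H$, where $D'$ and $D$ agree. Let $\pi$ be its initial part, up to its first point $z=(x_0,y_0)$ on the mirror. Then $\pi\subset D$.

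The mirror meets the band over $x_0$ but misses the upper curve, so it is not vertical. Write it as $y=h(x)$. Then $H$ is its upper side, and
$$f-h>-\delta\ \text{ on } I',\qquad (f-h)(x_0)\le\delta.$$
At both ends of $I'$ we have $f-h>\delta$. Otherwise, halfway between $x_0$ and such an end, $f''\ge c$ would give $f-h\le\delta-c\ell^2/8<-\delta$.

Consequently the set
$$Z=\{(x,y):x\in I',\ f(x)-\delta\le y\le h(x)\}$$
contains $z$, lies in the band, and does not reach the ends of $I'$. All its points are less than $2\delta$ below the mirror.

Continue $\pi$ by following $r\pi$ backward. This leads from $z$ to a point of $rQ(I')$. From there, move within $rQ(I')$ to $r(e)$, where $e$ is an endpoint of the upper curve over $I'$. The point $e$ is more than $2\delta$ above the mirror. The function $y-h(x)$ changes sign under $r$, so $r(e)\notin Z$.

This continuation lies in $D$, stays on or below the mirror, and leaves $Z$. It can only leave through the lower curve. Together with $\pi$, it gives a path in $D$ that crosses the band over $I$, which is a contradiction. ∎

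### 5.3 Lemma 4

We split the curvature into components that change more and more rarely, and represent the rarer ones on finer grids. A few extra atoms in each unit interval then steer the curve back to $\partial K$.

**The measure.** Put $\ell_0=S/L$ and $\eta=\ell_0^{\,q+1}$. For $0\le j\le J$, let $k_j(u)$ be the infimum of $k(\ell_0\,\cdot)$ over the dyadic interval of length $2^j$ containing $u$. Since $k$ is Lipschitz,
$$0\le k_j-k_{j+1}\le C2^j\ell_0 .$$
The function $k_J$ is a positive constant.

Choose nodes $x_1,\dots,x_{p-1}$ and positive weights $w_1,\dots,w_{p-1}$ that integrate polynomials of degree at most $p-2$ exactly on $[0,1]$:

- For $p=3$, take nodes $\frac14,\frac34$ with weights $\frac12,\frac12$.
- For $p=5$, take nodes $\frac18,\frac38,\frac58,\frac78$ with weights $\frac{13}{48},\frac{11}{48},\frac{11}{48},\frac{13}{48}$.

The unknowns are numbers $a_{i,l}\in[-A,A]$, for $0\le i<L$ and $0\le l\le p-1$. The constant $A$ is chosen below, and $M=A/\min_l w_l$. Writing $[u]$ for a unit atom at $u$, define
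$$\mu=(k_J-M\ell_0)\,du+\sum_{j=0}^{J-1}\ \sum_{u\in(0,L)\cap(4^{-j}\mathbb Z\setminus\mathbb Z)}4^{-j}(k_j-k_{j+1})(u)\,[u]+\ell_0\sum_{i=0}^{L-1}\sum_{l=1}^{p-1}(Mw_l+a_{i,l})\,[i+x_l].$$
All atoms are nonnegative, so property 2 holds for large $L$.

For property 3, note that $v$ is the only multiple of $\delta$ in $(v-\delta,v+\delta)$. Atoms on $\delta\mathbb Z$ therefore cannot break the symmetry. This covers the last sum and every level $j$ with $4^{-j}\ge\delta$. If $4^{-j}<\delta$, the hypothesis gives $v\notin2^j\mathbb Z$. Then $k_j-k_{j+1}$ is constant on the interval, and the atoms of level $j$ are placed symmetrically about $v$.

**One cell.** It remains to choose the unknowns so that property 1 holds. Put $\tau_i=\eta a_{i,0}$, and define $\ell$ and $t_0,\dots,t_L$ by
$$t_0=0,\qquad t_{i+1}=t_i+\ell(1+\tau_i),\qquad t_L=S.$$
Then $\ell/\ell_0=1+O(A\eta)$ and $t_i=i\ell_0+O(A\eta)$. We start from $\tilde F(0)=F(0)$ and will arrange that $\tilde F(i)=F(t_i)$ for all $i$.

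Fix $i$, put $\Sigma=\mathrm{diag}(1,\ell,\ell^q)$, and define
$$\Phi(u)=\Sigma^{-1}F(t_i)^{-1}F(t_i+\ell u)\Sigma,\qquad \tilde\Phi(u)=\Sigma^{-1}\tilde F(i)^{-1}\tilde F(i+u)\Sigma .$$
Both start at the identity and solve (1), with curvatures $\kappa(u)=\ell^qk(t_i+\ell u)$ and $\ell^q\mu(i+\cdot)$ respectively. The condition we need is
$$\tilde\Phi(1)=\Phi(1+\tau_i). \tag{4}$$

On $[0,1]$, write the difference of the two curvature measures as
$$\nu=\nu_0+\ell^q\ell_0\Bigl(\sum_{l\ge1}(Mw_l+a_{i,l})[x_l]-M\,du\Bigr).$$
On this cell, replacing the density $k_j-k_{j+1}$ by its atoms changes its primitive by at most $4^{-j}\cdot C2^j\ell_0$. These errors are summable in $j$. Also $|k_0(i+u)-k(t_i+\ell u)|\le C\ell_0$ for large $L$. Hence
$$\sup_{0\le u\le 1}|\nu_0([0,u])|\le C\eta, \tag{5}$$
with $C$ independent of $A$, once $L$ is large enough in terms of $A$.

Let $e(u)=\nu([0,u])$, which is $O_A(\eta)$. Multiplying by $e^{-e(u)Y}$ removes the jumps of $\tilde\Phi$, and $\Psi=\tilde\Phi e^{-eY}$ satisfies
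$$\Psi'=\Psi\bigl(e^{eY}Xe^{-eY}+\kappa Y\bigr)=\Psi\bigl(X+\kappa Y-e\,[X,Y]+O_A(\eta^2)\bigr).$$
Grönwall's inequality gives
$$\tilde\Phi=\Phi+O_A(\eta)\quad\text{on }[0,1]. \tag{6}$$

Put $\mathcal Y(u)=e^{uX}Ye^{-uX}$. Since $\Phi(u)=e^{uX}+O(\ell^q)$, variation of constants and integration by parts give
$$\tilde\Phi(1)\Phi(1)^{-1}=\mathrm{Id}+e(1)\mathcal Y(1)-\int_0^1e\,\mathcal Y'\,du+o(\eta)=\mathrm{Id}+\int_0^1\mathcal Y\,d\nu+o(\eta).$$
Similarly, $\Phi(1+\tau_i)\Phi(1)^{-1}=\mathrm{Id}+\tau_iX+o(\eta)$. For fixed $A$, these errors are uniform in $i$ and in the unknowns.

**Solving the equations.** Taking repeated commutators with $X$, starting from $Y$, gives
$$Y,\ \ -E_{20},\ \ 0\quad\text{(straight)},\qquad\qquad Y,\ \ E_{11}-E_{22},\ \ 2E_{21}-E_{10},\ \ -3E_{20},\ \ 0\quad\text{(affine)}.$$
So $\mathcal Y$ is a polynomial of degree $p-2$. Its coefficients together with $X$ form a basis of the $p$-dimensional Lie algebra $\mathfrak g$ of rigid motions or of area-preserving affine maps, respectively. By the Vandermonde determinant,
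$$\Lambda(a_i)=\sum_{l\ge1}a_{i,l}\,\mathcal Y(x_l)-a_{i,0}X$$
is an isomorphism from $\mathbb R^p$ to $\mathfrak g$.

Define the $\mathfrak g$-valued function
$$\mathcal E_i(a)=\eta^{-1}\Bigl(\log\bigl(\tilde\Phi(1)\Phi(1)^{-1}\bigr)-\log\bigl(\Phi(1+\tau_i)\Phi(1)^{-1}\bigr)\Bigr).$$
The terms of $\int\mathcal Y\,d\nu$ that contain $M$ cancel, by the choice of nodes and weights. Therefore
$$\mathcal E_i(a)=\Lambda(a_i)+\eta^{-1}\int_0^1\mathcal Y\,d\nu_0+o(1).$$
By (5) and integration by parts, the middle term is bounded independently of $A$.

Choose first $A$ and then $L$ large. The continuous map
$$a\mapsto\bigl(a_i-\Lambda^{-1}\mathcal E_i(a)\bigr)_{0\le i<L}$$
then sends $[-A,A]^{pL}$ to itself. By Brouwer's theorem it has a fixed point. At this point (4) holds in every cell, so $\tilde F(i)=F(t_i)$ for all $i$.

**The error.** Undoing the scaling in (6) shows that the frames differ by $O(\eta/\ell)=o(1)$. In the rescaled coordinates of a cell, $\partial K$ is locally a graph of bounded slope. By (6), $\tilde\gamma$ is within vertical distance $O(\eta)$ of this graph. Undoing the scaling multiplies vertical distances by $\ell^q$. Thus $\tilde\gamma$ is within $O(\ell^{2q+1})=O(L^{-p})$ of $\partial K$. ∎

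### 5.4 Lemma 5

Think of $H(\Gamma)$ as a sheet of paper on which $\operatorname{conv}\Gamma$ is colored. It suffices to fold this sheet into $H(\Gamma')$ so that exactly the colored points land in $\operatorname{conv}\Gamma'$.

Let the mirror meet $UB$ at $W$, and let $U'\in\Gamma'$ be the image of $U$. The ray $WV$ divides the sheet into two wedges with apex $W$. The wedge containing $U$ reflects onto the wedge between the rays $WV$ and $WU'$, which lies inside the second wedge.

The colored part of the first wedge is the hull of $W$ and the chain from $U$ to $V$. It reflects onto the hull of $W$ and the chain from $V$ to $U'$. This is exactly the colored part of the image wedge, so the fold preserves colors.

The sheet is now the second wedge. If $W=B$, we are done. Otherwise, the part of the sheet beyond the line $VB$ is the triangle $VWB$, which is entirely colored. Its angle at $W$ is at least $\pi/2$, because the first wedge fitted inside the second. So $VB$ is its longest side.

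Fold along the bisector of this triangle's angle at $V$. The sheet is convex, so only the corner at $W$ moves. That corner lands inside the rest of the triangle, since $|VW|\le|VB|$. The new sheet is again convex, and its part beyond $VB$ is again a colored triangle. Its angle at $V$ has been halved, and its angle at $B$ is unchanged. We can repeat this operation at $V$, and likewise at $B$.

After $O(\log(2/\theta))$ folds, both base angles are at most $\theta$. A final fold along $VB$ places the triangle inside $\operatorname{conv}\Gamma'$. ∎

### 5.5 Lemma 6

Put $\xi_v(t)=\det\bigl(\tilde\gamma(t)-\tilde\gamma(v),\tilde N(v)\bigr)$. The mirror of $r_v$ meets the chord whenever $\xi_v(u)\le0\le\xi_v(b)$.

**Part 1.** By Lemma 4(1) and the continuity of $F$, there is $c_1>0$ such that $\det(\tilde T(t),\tilde N(v))\ge\frac12$ whenever $|t-v|\le c_1L$. In that range $\xi_v(t)$ has the sign of $t-v$. This proves part 1, and also part 2 when $b-u\le c_1L$.

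**Part 2.** Assume $b-u>c_1L$. We already know that $\xi_v(u)<0$ and $\xi_{v'}(b)>0$. It remains to show that $\xi_v(b)\ge0$ or $\xi_{v'}(u)\le0$.

Put $e=\tilde\gamma(v')-\tilde\gamma(v)$ and $x=(v+L-v')/L\le1$. By Lemma 4(1), $|e|\ge c$.

Somewhere between $v$ and $v'$, possibly during a jump, $\tilde T$ points in the direction of $e$. The frames are bounded and have determinant one. So at that moment, the angle from $e$ to $\tilde N$ lies in $[c,\pi-c]$. Extend this angle to an increasing function $\alpha(t)$.

The normal turns by $\pi$ in total, at rate at least $c/L$. After decreasing $c$ if necessary, we get
$$\alpha(v)\le\pi-c,\qquad \alpha(v')\ge c,\qquad \alpha(v')-\alpha(v)\le\pi-2cx.$$
Hence $\alpha(v)\in[cx,\pi-c]$ or $\alpha(v')\in[c,\pi-cx]$. It follows that one of
$$\xi_v(v')=\det(e,\tilde N(v)),\qquad -\xi_{v'}(v)=\det(e,\tilde N(v'))$$
is at least $c'x$, for a constant $c'>0$. Replacing the argument $v'$ by $b$ in the first, or the argument $v$ by $u$ in the second, changes the value by at most $Cc_0x$. So any $c_0<c'/C$ works.

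**Part 3.** Put $y=(b-u)/L$, and choose a grid point $z$ in the middle third of $[u,b]$. Twice the area of the triangle with vertices $\tilde\gamma(u),\tilde\gamma(z),\tilde\gamma(b)$ equals
$$\ell^2\int_u^z\!\!\int_z^b\det\bigl(\tilde T(s),\tilde T(t)\bigr)\,dt\,ds .$$
The integrand is nonnegative. When $s$ and $t$ lie in the middle thirds of their ranges, the angle between the tangents lies in $[cy,\pi-cy]$. So the area is at least $cy^3$.

The sides have length $O(y)$, so every angle of the triangle is at least $cy$. The frames preserve area and have bounded distortion, so the same bound holds in their coordinates. ∎

## 6 Conclusion

Among ovals, planar folding converges exponentially only for discs, or for ellipses when the weights are unrestricted. For every other symmetric oval, the optimal error of $n$ straight folds is of order $n^{-3}$. With arbitrary weights it is of order $n^{-5}$ when the affine curvature is positive.

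One case remains open. If the affine curvature is not everywhere positive, the mirrors need not turn steadily in one direction, and our proof of Lemma 6 does not apply. There we have shown only that $\mathrm{fold}^*$ lies between the orders $\varepsilon^{-1/5}$ and $\varepsilon^{-1/3}$.

## References

A. Amrami and Y. Goldberg. A simple geometric proof for the benefit of depth in ReLU networks. arXiv:2101.07126, 2021.

C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

E. M. Arkin, M. A. Bender, E. D. Demaine, M. L. Demaine, J. S. B. Mitchell, S. Sethia and S. S. Skiena. When can you fold a map? *Computational Geometry*, 29, 2004.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

E. D. Demaine, M. L. Demaine and A. Lubiw. Folding and cutting paper. *Japan Conference on Discrete and Computational Geometry*, 1998.

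E. D. Demaine, M. L. Demaine, A. Hawksley, H. Ito, P.-R. Loh, S. Manber and O. Stephens. Making polygons by simple folds and one straight cut. *Computational Geometry, Graphs and Applications*, LNCS 7033, 2011.

S. Ghosh, S. Petitjean and G. Vegter. Approximation by conic splines. *Mathematics in Computer Science*, 1, 2007.

H. Guggenheimer. *Differential Geometry*. McGraw-Hill, 1963.

J. Johnson. Deep, skinny neural networks are not universal approximators. *ICLR*, 2019.

D. E. McClure and R. A. Vitale. Polygonal approximation of plane convex bodies. *Journal of Mathematical Analysis and Applications*, 51, 1975.

D. S. Meek and D. J. Walton. Approximating smooth planar curves by arc splines. *Journal of Computational and Applied Mathematics*, 59, 1995.

G. Montúfar, R. Pascanu, K. Cho and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
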